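\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\calf}{\mathcal{F}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\tcalr}{\tilde{\mathcal{R}}}
\newcommand{\nes}{\tilde{f}_n}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Short Proofs of the Risk Bounds for\\ Instance and Label Dependent Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

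\begin{document}
\maketitle

\begin{abstract}
When labels are flipped at an unknown rate that depends on both the instance and the label, some error persists however large the sample is. Im and Grigas showed that, at noise level $\rho$, empirical risk minimization on noisy labels loses at most $3C\rho+2G_\delta(n)$ against the same procedure on clean labels, with probability $1-2\delta$. Here $C$ bounds the effect of one flip on the loss and $G_\delta$ is a uniform convergence bound. We prove this theorem in two displayed lines, with no auxiliary lemma, by compressing a standard argument. The proof gives $2C\rho+2G_\delta(n)$ with probability $1-\delta$, and we show that the coefficient of $C\rho$ is optimal. We also prove their minimax lower bound without Fano's method, raise it from $\rho/16$ to $\rho/2$ when the margin parameters are unrestricted, and determine within a factor of two how the irreducible error on a finite feature space depends on those parameters.
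\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier is judged on correct labels, but it is often trained on labels from hurried annotators or automatic tools. The least demanding response is to disregard the problem and run empirical risk minimization (ERM) on the data as given. It is then natural to ask how much this costs, and whether any other method could avoid the cost.

The answer depends on the probability $\rho_y(\bx)$ that label $y$ is flipped at instance $\bx$. Under \textit{random classification noise} (RCN) it is one constant \citep{angluin}; \citet{lee} analyze ERM for linear classifiers in this model. Under \textit{class-conditional noise} (CCN) it depends on $y$ alone. One can then correct the loss if the two rates are known \citep{natarajan}, and estimate the rates under conditions such as the presence of anchor points \citep{reeve}. \citet{menon} prove consistency results for rates that depend on $\bx$ alone.

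The \textit{instance and label dependent noise} (ILN) model allows both dependences. The main theorem of \citet{im} states that, in this model, noisy labels increase the risk of ERM by at most $3C\rho+2G_\delta(n)$. Their proof computes the noisy regression function, derives a population bound through a long rearrangement of integrals, and compares the empirical optimal values of the clean and noisy problems. They complement it with a minimax lower bound of $\rho/16$, obtained from Birg\'e's version of Fano's inequality. \citet{zhu} give finer multiclass bounds for the 0-1 loss, in terms of a relative signal strength in place of a flip rate.

The simplest earlier arguments for an upper bound of this kind that we know of were written for neighboring problems. \citet{crammer} combine uniform convergence with a triangle inequality for the expected loss in order to learn from nearby sources. The closest is \citet[Theorem~5.5]{pan}, who study training on pseudo-labels. For bounded losses that are Lipschitz in the label, they obtain a bound with the same form and coefficients as our Theorem~\ref{thm:upper}. They first compare the noisy population risks of two predictors, and then convert to clean risks by a separate deviation bound.

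In this paper, we give short, self-contained proofs of both theorems of Im and Grigas. For the upper bound, we treat the noisy empirical risk as a biased estimate of the clean risk. One uniform estimate then covers noise and sampling together, and the textbook ERM inequality \citep[Lemma~8.2]{devroye}, which we write out, finishes the proof. The regression functions, the clean empirical risk and the union bound all disappear. Relative to \citet{pan} the saving is modest: we omit the intermediate bound on the noisy excess risk and do not assume a bounded loss, but the ingredients are the same, and we claim no new technique.

For the lower bound, we keep the three-point design of Im and Grigas, whose proof builds on \citet{reeve}, and change its parameters. Making two problems generate identical data is the method of induced distributions \citep{kearns}. Once this is arranged, it is enough to add two risks, so no reduction to testing and no information inequality is needed. We also make explicit a condition on the margin parameters that the original statement leaves implicit.

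\paragraph{Organization} Section~\ref{sec:setting} fixes the model. Section~\ref{sec:gap} proves the main theorem and shows that its noise term is sharp. Section~\ref{sec:lower} proves the lower bound. The appendix contains the proof of a complementary result on which neither theorem depends.

\section{Problem setting}\label{sec:setting}

We use the model and notation of \citet{im}. A triple $(\bX,Y,\tilde Y)$ with law $D$ consists of an instance in $\calx\subset\bbr^d$, a true label and a noisy label, both in $\{-1,+1\}$. Let $P$ and $\tilde P$ be the laws of $(\bX,Y)$ and $(\bX,\tilde Y)$, and let $\eta(\bx):=\bbp(Y=1\mid\bX=\bx)$. Given $(\bX,Y)$, the noisy label is $-Y$ with probability $\rho_Y(\bX)$ and $Y$ otherwise.

\begin{assumption}\label{assm:noise}
The flip probabilities satisfy $\rho_{+1}(\bx)+\rho_{-1}(\bx)\le\rho<1$ at every $\bx\in\calx$.
\end{assumption}

Fix a loss $\ell$ and a class $\calf$ of real functions on $\calx$. The clean and noisy risks are
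\[
\calr(f):=\bbe[\ell(f(\bX),Y)],\qquad \tcalr(f):=\bbe[\ell(f(\bX),\tilde Y)].
\]
Let $\calr_n$ and $\tcalr_n$ be the corresponding averages over $n$ independent draws from $D$. The clean and noisy estimators are any choices of
\[
f_n\in\operatorname*{argmin}_{f\in\calf}\calr_n(f),\qquad
\nes\in\operatorname*{argmin}_{f\in\calf}\tcalr_n(f).
\]
As in the original statement, it is understood that the risks are finite and the minimizers exist. We write $\calr^{0/1}$ for the clean risk under the loss $\one\{\sgn(u)\ne y\}$, with $\sgn(0):=+1$. It is minimized by $f^*:=\eta-\frac12$.

\section{Risk gap between the two estimators}\label{sec:gap}

We bound $\calr(\nes)-\calr(f_n)$ under the two further hypotheses of \citet{im}.

\begin{assumption}\label{assm:C}
For some constant $C$, every $f\in\calf$ and $\bx\in\calx$ satisfy
\[
|\ell(f(\bx),+1)-\ell(f(\bx),-1)|\le C.
\]
\end{assumption}

\begin{assumption}\label{assm:G}
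For each $\delta\in(0,1]$ there is a sequence $G_\delta(n)\to0$ with the following property. Under any distribution on $\calx\times\{-1,+1\}$, with probability at least $1-\delta$ over $n$ independent draws, the risk and the empirical risk differ by at most $G_\delta(n)$ simultaneously for all $f\in\calf$.
\end{assumption}

\subsection{Upper bound analysis}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{assm:noise}, \ref{assm:C} and \ref{assm:G} hold, and let $\delta\in(0,1]$. With probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\calr(\nes)-\calr(f)\le 2C\rho+2G_\delta(n)\qquad\text{for all } f\in\calf .
\end{equation}
\end{theorem}

\begin{proof}
The losses $\ell(f(\bX),Y)$ and $\ell(f(\bX),\tilde Y)$ differ by at most $C$, and they differ only when $Y\ne\tilde Y$, which has probability $\bbe[\rho_Y(\bX)]\le\rho$. So, on the event that Assumption~\ref{assm:G} provides for $\tilde P$, every $f\in\calf$ satisfies
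\[
|\calr(f)-\tcalr_n(f)|\le|\calr(f)-\tcalr(f)|+G_\delta(n)\le C\rho+G_\delta(n)=:\varepsilon .
\]
Since $\nes$ minimizes $\tcalr_n$,
\[
\calr(\nes)\le\tcalr_n(\nes)+\varepsilon\le\tcalr_n(f)+\varepsilon\le\calr(f)+2\varepsilon. \qedhere
\]
\end{proof}

Because \eqref{eq:upper} holds for all $f$ on a single event, we may substitute the random function $f=f_n$. This proves Theorem~1 of \citet{im}, which asserts that
\[
\calr(\nes)-\calr(f_n)\le3C\rho+2G_\delta(n)\quad\text{with probability at least }1-2\delta .
\]
Taking the supremum over $f$ in \eqref{eq:upper} also proves their Corollary~3.1, which bounds $\calr(\nes)-\inf_{\calf}\calr$ by $3C\rho+4G_\delta(n)$ with probability at least $1-4\delta$. The proof shows that $\rho$ can be replaced by the average flip rate $\bbp(Y\ne\tilde Y)$.

This route also avoids two steps of the original proof that do not hold as written. The proof of their Lemma~2 uses, with $\bx$ suppressed,
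\[
\Big(\eta-\frac{\rho_{+1}}{\rho_{+1}+\rho_{-1}}\Big)\big(\ell(f,+1)-\ell(f,-1)\big)\le\frac{C\min\{\rho_{+1},\rho_{-1}\}}{\rho_{+1}+\rho_{-1}},
\]
which fails when $\eta=1$, $\rho_{+1}=0<\rho_{-1}$ and the loss difference is positive. The proof of their Theorem~1 uses $\sup_\calf(\tcalr_n-\calr_n)\le\sup_\calf(\tcalr-\calr)$. For the 0-1 loss, $Y\equiv1$ and $\calf=\{f\equiv1\}$, this would say that the observed fraction of flips never exceeds its mean.

\subsection{Applications}

The first example covers the two settings treated by Im and Grigas. The second shows that the term $2C\rho$ cannot be reduced.

\begin{example}
Let $\ell(u,y)=\phi(yu)$ with $\phi$ an $L$-Lipschitz function, and suppose $|f|\le B$ on $\calx$ for all $f\in\calf$. Then Assumption~\ref{assm:C} holds with $C=2LB$, and \eqref{eq:upper} gives $4LB\rho+2G_\delta(n)$ for any $G_\delta$ satisfying Assumption~\ref{assm:G}. By the Cauchy--Schwarz inequality, one can take $B=X_*W_*$ for the functions $w^\top\bx$ with $\|w\|_2\le W_*$ and $\|\bx\|_2\le X_*$. Likewise, one can take $B=RM$ for the ball of radius $M$ in a reproducing kernel Hilbert space with $k(\bx,\bx)\le R^2$.
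\end{example}

\begin{example}
Fix $C>0$ and $0<s<\rho<1$. Let $\calx$ be one point, with $Y\equiv+1$, $\rho_{+1}=\rho$ and $\rho_{-1}=0$. Let $\calf$ consist of the constants $u=\pm1$, and set
\[
\ell(u,y)=C\big(\one\{u\ne y\}+w_u\big),\qquad w_{+1}=1,\quad w_{-1}=2s .
\]
Assumption~\ref{assm:C} holds, and Chebyshev's inequality gives Assumption~\ref{assm:G} with $G_\delta(n)=C/(2\sqrt{n\delta})$. The clean risks of $+1$ and $-1$, empirical or not, are $C$ and $C(1+2s)$, so $f_n=+1$. If a fraction $\hat\rho$ of the labels is flipped, the noisy empirical risks are $C(1+\hat\rho)$ and $C(1-\hat\rho+2s)$. Thus $\nes=-1$ whenever $\hat\rho>s$, and the risk gap equals $2Cs$ with probability tending to one. Since $s$ can be arbitrarily close to $\rho$, no coefficient of $C\rho$ below $2$ is valid, at any positive noise level.
\end{example}

\section{Lower bound analysis}\label{sec:lower}

We now turn to arbitrary estimators and the 0-1 loss. The clean distribution is restricted by two conditions from the CCN literature.

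\begin{assumption}[Margin; \citealp{mammen}]\label{assm:margin}
With parameters $\alpha\ge0$ and $C_\alpha\ge1$,
\[
\bbp\big(0<|\eta(\bX)-\tfrac12|<\xi\big)\le C_\alpha\xi^\alpha\qquad\text{for all }\xi\in(0,1).
\]
\end{assumption}

\begin{assumption}[Anchor points]\label{assm:anchor}
The law of $\bX$ has an atom at which $\eta=1$ and an atom at which $\eta=0$.
\end{assumption}

Write $\cale(f):=\calr^{0/1}(f)-\calr^{0/1}(f^*)$ and $\calm_n:=\inf_{\hat f_n}\sup_D\bbe[\cale(\hat f_n)]$. Here $\hat f_n$ ranges over estimators that see $n$ independent draws from $\tilde P$, and $D$ ranges over laws satisfying Assumptions~\ref{assm:noise}, \ref{assm:margin} and \ref{assm:anchor}.

Theorem~2 of \citet{im} states that $\calm_n\ge\rho/16$. This is trivial for $\rho=0$, so let $\rho>0$. Their statement does not specify the margin parameters. Their proof uses a three-point space with two anchor points, and puts mass $\frac34$ on a point where $|\eta-\frac12|=\rho/(4-2\rho)$. It therefore applies exactly when
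\begin{equation}\label{eq:implicit}
C_\alpha\ge2^\alpha\qquad\text{and}\qquad C_\alpha\Big(\frac{\rho}{4-2\rho}\Big)^{\alpha}\ge\frac34 .
\end{equation}
To cover these parameters and others, define
\[
t:=\min\Big\{1,\frac{\rho}{1-\rho}\Big\}\ge\rho,\qquad q:=\min\big\{1,\,C_\alpha(t/2)^\alpha\big\}.
\]

\begin{theorem}\label{thm:lower}
Suppose that $\calx$ has at least three points and $C_\alpha\ge2^\alpha$. Then $\calm_n\ge qt/2$ for every $n$.
\end{theorem}

Under \eqref{eq:implicit} we have $q\ge\frac34$, and hence $\calm_n\ge3\rho/8$. If $C_\alpha\ge(2/\rho)^\alpha$, then $q=1$ and $\calm_n\ge\rho/2$. In particular, the bound $\rho/2$ holds when the supremum also ranges over the margin parameters. The next result, proved in the appendix, shows that the factor $q$ is necessary.

\begin{proposition}\label{prop:tight}
If $\calx$ is finite, then $\limsup_{n\to\infty}\calm_n\le qt$.
\end{proposition}

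For fixed $\alpha>0$ and $C_\alpha$, the product $qt$ has order $\rho^{1+\alpha}$ as $\rho\to0$. So on a finite space, a lower bound that is linear in $\rho$ and valid for all $n$ requires a condition such as \eqref{eq:implicit}.

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $p\in(0,q)$ and distinct points $a,b,c\in\calx$. Give mass $p$ to $b$ and mass $(1-p)/2$ to each of $a$ and $c$. The label is $+1$ at $a$ and $-1$ at $c$, and it is never flipped there. For $\sigma\in\{-1,+1\}$, complete the definition of a law $D^\sigma$ by
\[
\bbp(Y=\sigma\mid\bX=b)=\frac{1+t}{2},\qquad \rho_\sigma(b)=\frac{t}{1+t}\le\rho,\qquad\rho_{-\sigma}(b)=0 .
\]
Assumptions~\ref{assm:noise} and \ref{assm:anchor} hold. The probability in Assumption~\ref{assm:margin} is $0$ for $\xi\le t/2$, is $p\le C_\alpha(t/2)^\alpha$ for $t/2<\xi\le\frac12$, and is $1\le C_\alpha2^{-\alpha}$ for $\xi>\frac12$. So that assumption holds too.

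At $b$, the noisy label equals $\sigma$ with probability $\frac{1+t}{2}\cdot\frac1{1+t}=\frac12$. The noisy sample therefore has the same law under $D^{+1}$ and $D^{-1}$.

Any prediction at $b$ is wrong with conditional probability $\frac{1+t}2$ under one of the two laws and $\frac{1-t}2$ under the other. Thus the two clean risks of any $f$ add up to at least $p$. Both Bayes risks equal $p(1-t)/2$, so the two excess risks satisfy
\[
\cale^{+1}(f)+\cale^{-1}(f)\ge pt .
\]
Put $f=\hat f_n$ and take expectations under the common law of the sample. One of the two terms is at least $pt/2$, so $\calm_n\ge pt/2$. Letting $p\uparrow q$ completes the proof. \qed

The condition $C_\alpha\ge2^\alpha$ can be dropped if $\calx$ has a fourth point. Give that point mass $1-q$, with $\eta=\frac12$ and no noise, and give each anchor mass $(q-p)/2$. The probability in Assumption~\ref{assm:margin} is then $0$ for $\xi\le t/2$ and at most $q\le C_\alpha\xi^\alpha$ otherwise. The new point adds $(1-q)/2$ to every risk, so the rest of the proof is unchanged.

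\section{Conclusion}

The upper bound of Im and Grigas follows from one fact: label noise biases the empirical risk by at most $C\rho$. Their lower bound follows from another: two opposite biases in the true label can both be turned into a fair coin by admissible noise. Using these facts directly shortens both proofs and improves both constants. The resulting noise term for ERM is optimal for general losses, and the lower bound is within a factor of two of the irreducible error on finite feature spaces.

\appendix
\section{Proofs}

\subsection{Proof for Proposition \ref{prop:tight}}

We split the feature space according to whether the noisy label keeps enough signal, as in the oracle inequality of \citet[Lemma~1]{zhu}.

\begin{proof}
All risks here use the 0-1 loss. Let $m(\bx):=\bbe[Y\mid\bX=\bx]=2\eta(\bx)-1$ and $\tilde m(\bx):=\bbe[\tilde Y\mid\bX=\bx]$. A classifier $f:\calx\to\{-1,+1\}$ errs at $\bx$ with probability $(1-m(\bx)f(\bx))/2$, so
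\[
\cale(f)=\bbe\big[|m(\bX)|\,\one\{m(\bX)f(\bX)<0\}\big].
\]
The same formula with $\tilde m$ gives the excess risk $\tilde\cale(f)$ under $\tilde P$.

If $t=1$, letting $\xi\downarrow\frac12$ in Assumption~\ref{assm:margin} gives $\cale(f)\le\bbp(m(\bX)\ne0)\le q$ for every $f$, as required.

Otherwise $\rho=(1-\rho)t$. Fix $s\in(t,1)$ and let $\kappa:=(1-\rho)(s-t)>0$. Suppose $|m(\bx)|\ge s$, and let $y=\sgn(m(\bx))$. From $\bbp(\tilde Y=y\mid\bX=\bx)\ge(1-\rho)\bbp(Y=y\mid\bX=\bx)$ we get
\[
y\,\tilde m(\bx)\ge(1-\rho)(1+s)-1=\kappa .
\]
At such points, $m$ and $\tilde m$ have the same sign and $|m|\le1\le|\tilde m|/\kappa$. Applying Assumption~\ref{assm:margin} with $\xi=s/2$ to the remaining points gives
\begin{equation}\label{eq:split}
\cale(f)\le s\min\{1,C_\alpha(s/2)^\alpha\}+\tilde\cale(f)/\kappa .
\end{equation}
Now let $\nes$ minimize $\tcalr_n$ over all $N=2^{|\calx|}$ classifiers. These include a minimizer of $\tcalr$, and comparing $\nes$ with it gives $\tilde\cale(\nes)\le2\max_f|\tcalr(f)-\tcalr_n(f)|$. Each $\tcalr_n(f)$ has mean $\tcalr(f)$ and variance at most $1/(4n)$. Bounding the maximum by the sum, we obtain $\bbe[\tilde\cale(\nes)]\le N/\sqrt n$ for every $D$. By \eqref{eq:split},
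\[
\calm_n\le s\min\{1,C_\alpha(s/2)^\alpha\}+\frac{N}{\kappa\sqrt n}.
\]
Let $n\to\infty$ and then $s\downarrow t$.
\end{proof}

\end{document}
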